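\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\title{\bf The Complexity of Solving\\ the Likelihood Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{pr}[thm]{Problem}

\newcommand{\nn}{\mathbb{N}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\rank}{rank}
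\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\pardeg}{pardeg}
\DeclareMathOperator{\pol}{pol}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood degree counts the critical points of a likelihood function. We show that it also bounds the cost of finding them. For a parametrized model that is smooth off the coordinate hyperplanes, all critical points are computed with a number of arithmetic operations polynomial in the input size and the ML degree. The same holds for matrices of bounded rank. For an arbitrary singular model, the intersection cohomology Euler characteristic takes the place of the ML degree. The proof rests on a Hodge-theoretic inequality which bounds the degree of the critical points as functions of the data.
\end{abstract}

\section{Introduction}

The {\em maximum likelihood (ML) degree} of a statistical model was introduced by Catanese, Ho\c sten, Khetan and Sturmfels \cite{CHKS, HKS}. It is usually described as a measure of the complexity of maximum likelihood estimation. In one direction this is clear, since listing $D$ critical points takes at least $D$ steps. This paper is about the other direction: can the likelihood equations be solved quickly whenever they have few solutions?

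Let $V \subset \pp^n$ be an irreducible variety of dimension $d \geq 1$ which meets the open probability simplex $\Delta_n$. We represent the model by
$$ X \,=\, \{\, p \in (\cc^*)^{n+1} \,:\, p \in V ,\ p_0 + \cdots + p_n = 1 \,\}. $$
The ML degree $D$ is the number of critical points of $L_u = \sum u_i \log p_i$ on the smooth locus $X_{reg}$, for generic data $u$. Let
$\chi = \chi(X) = (-1)^d \sum_i (-1)^i \dim IH^i(X)$
be the Euler characteristic of the intersection complex $\IC_X$. By work of Franecki--Kapranov \cite{FK}, Huh \cite{Huh} and Budur--Wang \cite{BW},
\begin{equation} \label{chi}
 \chi \,\,=\,\, D \,+\, \sum_S m_S \cdot \hbox{ML degree}(S).
\end{equation}
Here $S$ runs over the singular strata of $X$, and the $m_S \geq 0$ are the multiplicities in the characteristic cycle of $\IC_X$. In particular, $\chi = D$ when $X$ is smooth.

To see what is at issue, take the gambler of \cite[\S 1]{HKS}, who picks one of two biased coins and tosses it four times. This model has $D = 12$ and $\chi = 13$. It is easy to solve its likelihood equations for {\em some} data: choose a point $p \in X$ and find, by linear algebra, a vector $a$ for which $p$ is critical. Newton's method extends $p$ to a power series $p(t)$ which is critical for the data $a + t(u-a)$. Enough terms of this one series determine its minimal polynomial, and setting $t=1$ then gives all twelve critical points for $u$.

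The number of terms needed depends on the degree of the minimal polynomial in $t$. For general polynomial systems this is not controlled by the number of solutions. The quadratic system $\theta_1 = u_1$, $\theta_i - \theta_{i-1}^2 = u_i$ for $i = 2,\ldots,d$ has only one solution, but that solution has degree $2^{d-1}$ in $u$. We prove that likelihood equations cannot behave in this way.

\begin{thm} \label{degree}
Let $D \geq 1$. Every linear form in the coordinates of a critical point satisfies an equation of degree $D$ whose coefficients are polynomials in $u$ of degree at most $\,3n(n+1)(d+2)^2 D \chi$. If $X$ is smooth, this bound improves to $\,\frac{3}{2}n(n+1)(d+2)^2 D$, and the data discriminant has degree at most $\,3(d+2)^2 D$.
\end{thm}

The {\em data discriminant} is the union of all hypersurfaces on which $L_u$ fails to have $D$ nondegenerate critical points.

Now suppose that $X$ is parametrized by rational functions $f_0(\theta),\ldots,f_n(\theta)$ with sum one. The parameters need not be identifiable. The $f_i$ are given by a straight-line program with operations $+,-,\times,\div$ and constants $0,1$. Let $s \geq n$ be the size of this program plus the bit length of $u \in \nn^{n+1}$. Our main result is the following.

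\begin{thm} \label{main}
There are randomized algorithms, which are given neither $D$ nor $\chi$, that do the following with probability at least $0.99$.
\begin{itemize}
\item[\rm (a)] Compute the ML degree $D$ in $(s+\chi)^{O(1)}$ bit operations.
\item[\rm (b)] Compute, in $(s+\chi)^{O(1)}$ arithmetic operations and zero tests in $\qq$, polynomials $q,r_0,\ldots,r_n \in \qq[z]$ of degree at most $D$ such that the set
$$ \{\, (r_0(\zeta),\ldots,r_n(\zeta)) \,:\, q(\zeta) = 0 \,\} $$
contains every isolated critical point of $L_u$ on $X_{reg}$ and every strict local maximum on $X_{reg} \cap \Delta_n$. Each of its points in $X_{reg}$ is critical. The number of bit operations is polynomial in $s$, $\chi$ and the length of the output.
\end{itemize}
\end{thm}

The exponents are absolute constants. The data in (b) are arbitrary and may contain zeros. For generic data the output is exactly the set of $D$ critical points. Since $\chi = D$ for linear models, for toric models with any scaling, for Grassmannians and for matrices of bounded rank, the cost in all these cases is polynomial in $s$ and $D$. We do not know whether $\chi$ can be replaced by $D$ for every singular model.

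To our knowledge no general bound of this kind was known. The methods of \cite{HKS} use Gr\"obner bases. Geometric resolution \cite{GLS, Schost} is polynomial in the degrees of auxiliary varieties, such as the degree in $t$ above. Monodromy solvers also start from a single solution, but their analysis assumes a probabilistic model for the monodromy, and they need a separate stopping criterion \cite{Duff}. Data discriminants were introduced in \cite{RT}, and degree formulas are known for generic linear and toric models \cite{KKT, GST}.

The ingredients of our algorithm are standard, and the new part is the geometry. Its prototype is a bound for $c_1c_{d-1}$ in terms of $c_d$ on a smooth subvariety of an abelian variety, which follows from the Libgober--Wood identity \cite{LW} and generic vanishing \cite{PS}. Our varieties are not compact, and they may have arbitrary singularities both in the torus and at infinity. We handle these by a calculation on families of pointed rational curves, in the spirit of the formulas for the Hodge class in \cite{CH, KKZ}.

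The paper is organized as follows. Section 2 derives Theorem \ref{degree} from a bound on the number of cusps of a monomial map. Section 3 proves two inequalities for variations of Hodge structure on the line, and Section 4 uses them to prove the cusp bound. Section 5 presents the algorithm. In Section 6 we return to the models of \cite{HKS}.

\section{Poles of the Critical Points}

Until further notice, $X$ is any closed irreducible subvariety of $(\cc^*)^{n+1}$ with $d, D \geq 1$. The incidence variety
$$ \cI \,=\, \{\, (p,u) \in X_{reg} \times \cc^{n+1} \,:\, p \hbox{ is critical for } L_u \,\} $$
is a vector bundle over $X_{reg}$ of total dimension $n+1$; compare \cite[Proposition 3]{HKS}. Its projection to $\cc^{n+1}$ is \'etale exactly at the nondegenerate critical points. Its function field $K$ has degree $D$ over $\cc(u)$. Let $Y$ be the normalization of $\cc^{n+1}$ in $K$. The {\em sensitivity matrix}
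$$ H \,=\, \bigl( \partial \log p_i / \partial u_j \bigr) $$
has entries in $K$. They are homogeneous of degree $-1$ in $u$, while the $p_i$ are homogeneous of degree $0$.

\begin{df}
Let $g$ be one of the two tuples $p$ and $H$. For a prime divisor $Z \subset Y$, let $k_Z \geq 0$ be the largest pole order along $Z$ of an entry of $g$. The push-forward of $\sum k_Z Z$ to $\cc^{n+1}$ is the divisor of a homogeneous polynomial $N_g(u)$. We set $\pol(g) = \deg N_g$.
\end{df}

\begin{prop} \label{poles}
{\rm (a)} For any constant tuple $c$, the expression $N_g(u) \cdot {\rm Norm}_{K/\cc(u)} (z - c \cdot g)$ is a polynomial of degree $D$ in $z$ and of degree at most $\pol(g)$ in $u$.

{\rm (b)} For generic $a,b$, the preimage in $Y$ of the line $u = a+tb$ is a smooth irreducible curve. Its completion $C$ is unramified over $t = \infty$, where $H$ is regular and the $p_i$ are units. The common polar divisor of $g$ on $C$ has degree $\pol(g)$. The function $b^T H b$ has the same polar divisor as $H$.
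\end{prop}

\begin{proof}
The divisor of a norm is the push-forward of the divisor. Hence the expression in (a) has no poles, and its degree is read off from homogeneity.

By Bertini's Theorem, the preimage of a generic line is smooth and irreducible, meets each $Z$ transversally, and avoids any given subset of codimension two. The claims at $t=\infty$ follow by rescaling $a+tb$ to $b + a/t$. Finally, the leading coefficient of $H$ along $Z$ is a nonzero matrix $H_Z(y)$ for general $y \in Z$. It is symmetric, because differentiating $\sum u_i \, d\log p_i = 0$ gives $\sum du_i \wedge d \log p_i = 0$. So the pairs $(y,b)$ with $b^T H_Z(y) b = 0$ have dimension at most $2n$. They account for a set of pairs $(a,b)$ of dimension at most $2n+1$, which a generic pair avoids.
\end{proof}

A map from a complex $d$-fold to a surface has a {\em Whitney cusp} at a point if, in suitable local coordinates on source and target, it is given by
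$$ (z_1,\ldots,z_d) \,\mapsto\, (z_1,\ z_2^3 + z_1z_2 + z_3^2 + \cdots + z_d^2). $$
The following result is proved in Section 4.

\begin{thm} \label{cusps}
Let $X$ be a closed irreducible subvariety of even dimension $d \geq 2$ in a torus, and let $\varphi$ be a homomorphism from that torus onto $(\cc^*)^2$. Then the restriction of $\varphi$ to $X_{reg}$ has at most $\,3d^2 \chi(X)$ Whitney cusps.
\end{thm}

We apply it to the product of $X$ with a simplex. This keeps $\chi$ fixed, and it produces one cusp for each pole of $H$.

\begin{thm} \label{sens}
We have $\,\pol(H) \leq 3(d+2)^2 \chi$.
\end{thm}

\begin{proof}
Take generic integer vectors $a,b$ in Proposition \ref{poles}. Pick $k \in \{1,2\}$ such that $d+k$ is even, and let $\Pi = \{ y \in (\cc^*)^{k+1} : \sum y_i = 1 \}$. Then $\chi(X \times \Pi) = \chi(X)$. For integers $c$ and $e \neq 0$, consider the monomials
$$ F \,=\, p^b \, y_0^e \qquad \hbox{and} \qquad G \,=\, p^a \, (y_0^c y_1 \cdots y_k)^e . $$
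A critical point of $\log G + t \log F$ on $X_{reg} \times \Pi$ consists of a critical point of $L_{a+tb}$ and the point $y = (t+c,1,\ldots,1)/(t+c+k)$. Thus a dense open subset of $C$, independent of $e$, is a curve $w(t)$ of nondegenerate critical points. Along it,
$$ \frac{d \log F}{dt} \,=\, b^T H b + e \psi, \qquad \hbox{where} \quad \psi = \frac{1}{t+c} - \frac{1}{t+c+k}. $$
Choose $c$ so that $\psi$ is finite at the poles of $H$. Then $b^THb/\psi$ has degree at least $\pol(H)$ on $C$. Hence, for all but finitely many $e$, the function $d\log F/dt$ has at least $\pol(H)$ simple zeros in our open subset. By Theorem \ref{cusps}, it suffices to show that each of them is a Whitney cusp of $(F,G)$.

Near such a zero $w(t_0)$, put $\xi = \log F$ and $h = \log G + t_0 \xi$. We have $d\xi \neq 0$ at $w(t_0)$, since otherwise $w(t)$ would be constant. The relations ${\rm Hess}(h)\, w' = -d\xi$ and $d\xi(w') = 0$ show that ${\rm Hess}(h)$ has corank one on $\ker d\xi$. By the splitting lemma with parameter $\xi$, we can write $h = h_1(\xi,z_2) + z_3^2 + \cdots + z_{d+k}^2$, where $\partial_2 h_1 = \partial_2^2 h_1 = 0$ at our point. Nondegeneracy of $h$ gives $\partial_\xi \partial_2 h_1 \neq 0$. The curve $w(t)$ is cut out by $\partial_2 h_1 = z_3 = \cdots = 0$, and $\xi$ has a nondegenerate critical point on it. This gives $\partial_2^3 h_1 \neq 0$. So $h_1$ is a versal unfolding of $z_2^3$, as required.
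\end{proof}

From now on we assume again that $\sum p_i = 1$ on $X$ and that $X$ meets $\Delta_n$.

\begin{proof}[Proof of Theorem \ref{degree}]
By Proposition \ref{poles} we must bound $\pol(p)$, which is the degree of the map $(1:p_0:\cdots:p_n)$ on $C$. Let $\gamma$ be the genus of $C$, and let $\nu$ be the number of points of $C$ at which some $p_i$ has a zero or a pole. No proper subsum of $p_0 + \cdots + p_n - 1$ vanishes on $X$, because $X$ has a positive point. Hence none vanishes on the generic curve $C$. Under this hypothesis, the theorem of Brownawell and Masser on vanishing sums \cite{BM} states that
\begin{equation} \label{abc}
 \pol(p) \,\,\leq\,\, \binom{n+1}{2} \bigl( \nu + \max(0,2\gamma-2) \bigr).
\end{equation}
Put $\eta = \pol(H)$. Since $d \log p_i/dt = (Hb)_i$, we have $\nu \leq \eta$.

We claim that $H$ takes distinct values at the $D$ critical points for generic $u$. If not, two local branches satisfy $p'_i(u) = c_i p_i(u)$ for a constant vector $c \neq (1,\ldots,1)$. Each branch is Zariski dense in $X$, so $cX = X$. Multiplication by $c$ then permutes the $D$ critical points, so the $c_i$ are roots of unity. At a positive point of $X$ we get $\sum c_i p_i = \sum p_i$, which forces all $c_i = 1$. This proves the claim.

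The function field of $C$ is therefore generated by $t$, of degree $D$, and by a generic linear form in $H$, of degree at most $\eta$. Riemann's inequality gives $\gamma \leq (D-1)\eta$. Now (\ref{abc}) yields $\pol(p) \leq n(n+1)D\eta$, and Theorem \ref{sens} gives the first bound.

Suppose that $X$ is smooth. The preimage of our line in $\cI$ is then a smooth curve, closed in $(\cc^*)^{n+1} \times \cc$. It is obtained from $C$ by removing the $\nu$ points above and the fiber $t=\infty$. Consider a point of $C$ with ramification index $e$ over the $t$-line. If it is one of the $\nu$ points, then $Hb$ has a pole of order $e$ there. If it is not, and $e>1$, then some $dp_i$ is nonzero, so $Hb$ has a pole of order $e-1$. Hence $\nu + \sum (e-1) \leq \eta$. The left side bounds the number of points in which the line meets the data discriminant. By the Riemann--Hurwitz formula it also bounds the last factor in (\ref{abc}).
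\end{proof}

\section{Variations of Hodge Structure on the Line}

By a {\em variation} we mean a polarized complex variation of Hodge structure with quasi-unipotent monodromy at infinity. It has {\em indices in $[0,w]$} if $\Gr_F^j = 0$ for $j \notin [0,w]$. We shall use the following known facts.

\smallskip
\noindent {\bf (H1)} A variation is a direct sum of variations whose local systems are irreducible \cite{Del87}. For a morphism $\psi$ of varieties, the composition factors of $R^w\psi_!\cc$ over a suitable dense open set underlie variations with indices in $[0,w]$, by mixed Hodge theory \cite{Del74}.

\smallskip
\noindent {\bf (H2)} Let $\VV$ be a variation on the complement of a simple normal crossing divisor in a smooth projective variety. Let $\cV$ be its Deligne extension, whose residues $R_Z$ along the boundary components $Z$ have eigenvalues in $[0,1)$. The $F^j$ extend to subbundles of $\cV$ \cite{Schmid}. The {\em parabolic} first Chern class of a subbundle or graded piece is obtained from $c_1$ by adding each $Z$, weighted by the sum of the residue eigenvalues belonging to that piece. It pulls back to the ordinary $c_1$ on a cover with unipotent monodromy, and it is zero for $\cV$. The {\em Griffiths class} is
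$$ \Lambda \,=\, \sum_j j \cdot c_1^{par}(\Gr_F^j). $$
It equals $\sum_{j \geq 1} c_1^{par}(F^j)$ if the indices are nonnegative. On a curve we set $\lambda(\VV) = \deg \Lambda$. If $A\,dy$ is the Higgs field in a local coordinate $y$, then
\begin{equation} \label{energy}
 \lambda(\VV) \,=\, \frac{1}{\pi} \int \tr(AA^*) \, d\,{\rm area}(y) \,\,\geq\,\, 0,
\end{equation}
and $|A| = O(1/|y \log |y||)$ near a puncture $y=0$; see \cite{Pet, Schmid}.

\smallskip
\noindent {\bf (H3)} Let $Z$ be a boundary curve on a surface. The part of $\cV|_Z$ with residue eigenvalue $0$, graded by the monodromy weight filtration $W$, is a variation $\VV_Z$ on $Z$ minus the crossings. It has $\Gr^W \coker R_Z$ as a direct summand, namely its primitive part. Moreover $\Lambda \cdot Z \geq \lambda(\VV_Z)$. For unipotent monodromy this is an equality, because the sheaves $\Gr_F \Gr^W$ are locally free along $Z$ \cite{CKS, Kas}. In general, $\VV_Z$ is a summand of the corresponding variation on a cover with unipotent monodromy.

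\smallskip
\noindent {\bf (H4)} Let $\iota$ be the inclusion of a punctured curve in its completion. The cohomology of a variation is computed by $\cV \to \cV \otimes \Omega^1(\log)$, and the Hodge spectral sequence degenerates at $E_1$. If $H^2(\iota_*\VV) = 0$ then
\begin{equation} \label{zucker}
 0 \to H^1(\iota_*\VV) \to H^1(\VV) \to \textstyle\bigoplus_x (\coker R_x)(-1) \to 0
\end{equation}
is exact and strict for $F$. The first term is pure and polarized, and it forms a variation when the curve and $\VV$ move in a family \cite{Zuc}.

\smallskip

For a matrix $T$ with eigenvalues $e^{2\pi i \sigma_1},\ldots,e^{2\pi i\sigma_r}$, where $0 \leq \sigma_j < 1$, we put
$$ Q(T) \,=\, \sum_j \sigma_j (1-\sigma_j). $$
This is a continuous function of the eigenvalues. It satisfies $Q(T^{-1}) = Q(T)$ and $\int_0^1 Q(e^{2\pi i \beta} T)\, d\beta = r/6$.

\begin{lem} \label{subadd}
If $T$ and $T'$ are unitary then $Q(TT') \leq Q(T) + Q(T')$.
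\end{lem}

\begin{proof}
By diagonalizing $T'$ we reduce to the case $T' = T'_\tau$, where $T'_\alpha = 1 + (e^{2\pi i \alpha}-1)vv^*$ for a unit vector $v$ and $0 \leq \tau < 1$. As $\alpha$ runs from $0$ to $\tau$, the eigenvalues of $TT'_\alpha$ move analytically with $d\sigma_j/d\alpha = |v^*\xi_j|^2$, where the $\xi_j$ are orthonormal eigenvectors. So they sweep out arcs of total length $\tau$ in the positive direction. If $\zeta$ is not an eigenvalue of $T$, then $\det(\zeta - TT'_\alpha)$ is a nonzero affine function of $e^{2\pi i \alpha}$. It vanishes for at most one $\alpha$, and $\zeta$ is then a simple eigenvalue. Hence the arcs overlap in only finitely many points, and
$$ Q(TT') - Q(T) \,=\, \int_{\rm arcs} (1-2\sigma)\,d\sigma \,\leq\, \int_0^\tau (1-2\sigma)\,d\sigma \,=\, Q(T'). \qedhere $$
\end{proof}

\begin{prop} \label{defect}
Let $\WW$ be a variation on $\cc$ minus $k$ points, with local monodromies $T_1,\ldots,T_k$ and $T_\infty$. Then its {\em defect}
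$$ \delta(\WW) \,=\, 2\lambda(\WW) + Q(T_1) + \cdots + Q(T_k) - Q(T_\infty) $$
is nonnegative.
\end{prop}

\begin{proof}
The flat connection is $\nabla^h + A\,dy + A^* d\bar y$, where $\nabla^h$ is unitary for the Hodge metric. The curvature of $\nabla^h$ is $2i[A,A^*]\,d\,{\rm area}$, and the trace norm of $2i[A,A^*]$ is at most $4 \tr(AA^*)$. Remove discs of radius $\epsilon$ around all punctures, including $\infty$, and cut the remaining region into small cells. The holonomy of $\nabla^h$ along the outer circle is a product of conjugates of its holonomies along the inner circles and the cells. For skew-hermitian $M$, the number $Q(e^M)$ is at most the trace norm of $M/2\pi$. We apply Lemma \ref{subadd} and let the cells shrink. By (\ref{energy}), this gives
$$ Q(\hbox{outer holonomy}) \,\leq\, \sum Q(\hbox{inner holonomies}) + 2\lambda(\WW). $$
The integral of $|A|$ over each boundary circle is $O(1/|\log \epsilon|)$. So the eigenvalues of these holonomies tend to those of the $T_i$ as $\epsilon \to 0$.
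\end{proof}

The defect is additive in direct sums. Our second inequality is of Arakelov type. The count of Hodge numbers in its proof is standard; compare \cite[\S 2.3]{DS}.

\begin{prop} \label{arakelov}
Let $\Sigma \subset \cc^*$ be finite, and let $\UU$ be a variation on $\cc^* \backslash \Sigma$ with indices in $[0,e]$. Then
$$ 2\lambda(\UU) \,\,\leq\,\, \frac{(e+1)^2}{4} \sum_{x \in \Sigma} \rank(T_x - 1). $$
\end{prop}

\begin{proof}
Let $r^j$ and $d^j$ be the rank and the parabolic degree of $E^j = \Gr_F^j$. They do not change when $\UU$ is twisted by the rank one system $x^\alpha$ with $\alpha \in \qq$. For all but finitely many $\alpha$ modulo $1$, the twisted monodromies at $0$ and $\infty$ have no eigenvalue $1$. Let $s_x^j$ be the sum of the residue eigenvalues belonging to $E^j$ at $x$, and let $c_x^j = \dim \Gr_F^j \coker R_x$. By (H4) and Riemann--Roch, the Hodge numbers of $H^1(\iota_*(\UU \otimes x^\alpha))$ are
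$$ h^j \,=\, (\deg E^{j-1} + r^{j-1}) - (\deg E^j + r^j) + \sum_{x \in \Sigma} (r^{j-1} - c_x^{j-1}). $$
They are nonnegative, they vanish for $j \notin [0,e+1]$, and their sum is $\sum \rank(T_x-1)$. We have $\deg E^j = d^j - s_0^j - s_\infty^j - \sum_{x \in \Sigma} s_x^j$, and $s_0^j + s_\infty^j$ is a step function of $\alpha$ with mean $r^j$. So the mean of $h^j$ over $\alpha$ is
$$ \bar h^j \,=\, d^{j-1} - d^j + \sum_{x \in \Sigma} \bigl( r^{j-1} - c_x^{j-1} - s_x^{j-1} + s_x^j \bigr) \,\,\geq\,\, d^{j-1} - d^j . $$
The inequality holds because $r^{j-1} - c_x^{j-1}$ is at least the number of nonzero eigenvalues in the sum $s_x^{j-1}$. Using $\sum d^j = 0$, we obtain
$$ 2\lambda(\UU) \,=\, \sum_j \Bigl(j - \frac{e+1}{2}\Bigr)^2 (d^{j-1} - d^j) \,\,\leq\,\, \frac{(e+1)^2}{4} \sum_j \bar h^j. \qedhere $$
\end{proof}

\section{Counting Cusps}

Let $\VV$ be a variation with indices in $[0,w]$ on the complement of a curve in the torus $(\cc^*)^2$, with coordinates $x,y$. For rational $\beta$ put $\VV_\beta = \VV \otimes y^\beta$. We exclude the finitely many $\beta$ modulo $1$ for which the monodromy around $y=0$ or $y = \infty$ has an eigenvalue $1$. The spaces $H^1(\iota_*\VV_\beta)$ on the lines $x = {\rm const}$ then form a variation $\UU_\beta$, with indices in $[0,w+1]$, on an open subset of the $x$-line.

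The local fundamental group of an ordinary plane cusp is the braid group on three strands. The two-dimensional irreducible representation of its quotient $S_3$ defines a local system, which we call the {\em reflection system} of the cusp.

\begin{prop} \label{slope}
Consider $\kappa \geq 1$ germs of ordinary cusps in $(\cc^*)^2$, with repetitions allowed, none of them tangent to a line $x = {\rm const}$. Suppose that, near each point, the direct sum of the reflection systems of the germs centered there is a subquotient of $\VV$. Then, for every $\epsilon > 0$, there are infinitely many $\beta$ modulo $1$ with $\,2\lambda(\UU_\beta) > \kappa/12 - \epsilon$.
\end{prop}

\begin{proof}
{\sl Step 1: A family of pointed lines.} Let $B$ be a smooth projective curve covering the $x$-line, of degree $m$, over which the punctures of the $y$-lines become sections $G_0,G_\infty,G_1,\ldots,G_k$. Here $G_0$ and $G_\infty$ are $y=0$ and $y=\infty$. Let $\pi : S \to B$ be the minimal resolution of the corresponding family of stable pointed curves. Its fibers are reduced trees of lines. We call the components of the stable fibers {\em principal}. A node $e$ of thickness $l_e$ is replaced in $S$ by a chain of $l_e - 1$ curves with self-intersection $-2$. As boundary of $S$ we take the sections together with finitely many fibers, including the singular ones, such that $\VV_\beta$ is defined on the complement. After a further base change, the monodromy of $\VV_\beta$ around every principal component is unipotent.

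In the dual tree of a fiber, call the path from $G_0$ to $G_\infty$ the {\em spine}. Let $\rho_Z$ be the distance of a component $Z$ from the spine. Write $K_\pi$ for the relative canonical class, and put $\omega = K_\pi + G_0 + G_\infty + \sum_{i=1}^k G_i$. This class has degree zero on each section and on each curve of a chain. We have
\begin{equation} \label{classes}
 \omega \,\equiv\, \sum_{i=1}^k G_i + \sum_Z \rho_Z Z, \qquad
 -G_i^2 = \!\! \sum_{Z \cap G_i \neq \emptyset} \!\! \rho_Z, \qquad
 -G_0^2 - G_\infty^2 = \!\!\! \sum_{e \,\in\, {\rm spines}} \!\!\! l_e
\end{equation}
for $1 \leq i \leq k$. Indeed, $K_\pi + G_0 + G_\infty$ and $\sum \rho_Z Z$ have the same degree on $G_0$ and on every fiber component, so they are numerically equivalent. Intersecting both with $G_i$ gives the second formula. For the third, let $\tau_Z$ be the distance along the spine from the component meeting $G_0$ to the point nearest to $Z$. Then $G_\infty - G_0 + \sum \tau_Z Z$ has degree zero on all fiber components, so it has equal degrees on $G_0$ and $G_\infty$.

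\smallskip
{\sl Step 2: A lower bound for $\lambda(\UU_\beta)$.} Let $\cV$ and $\Lambda$ be the Deligne extension and the Griffiths class of $\VV_\beta$ on $S$. For a vector bundle $E$ put $\Phi(E) = \deg \det R\pi_* E$. We claim that
\begin{equation} \label{lower}
 m\,\lambda(\UU_\beta) \,\,\geq\,\, \Phi(\cV) + \sum_Z \rho_Z\, (\Lambda \cdot Z).
\end{equation}
Consider the relative de Rham complexes $K^j = [F^j \to F^{j-1} \otimes \omega]$. Their restrictions to a fiber of $\pi$ have no $H^0$. To see this, note that a nonzero flat section which vanishes to order $\ell$ at a point requires the residue eigenvalue $-\ell$ there. The eigenvalues at $G_0$ lie in $(0,1)$, so a flat section is zero on the component meeting $G_0$. At a node the relative residue is $R_Z - R_{Z'}$, with eigenvalues in $(-1,1)$, so the vanishing spreads through the tree.

It follows that $R^1\pi_*K^j$ is torsion free and that $\pi_*K^j = 0$. Let $\HH$ be the flat bundle with fibers $H^1(\VV_\beta)$. By (H4), the sheaf $R^2\pi_*K^j$ is torsion, and $R^1\pi_*K^j$ is a subsheaf of $R^1\pi_*K^0$ which generically equals $F^j\HH$.

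The Gauss--Manin connection on $R^1\pi_*K^0$ is logarithmic. Number the components $Z_1,Z_2,\ldots$ of a boundary fiber, and filter the restriction of $\cV$ to that fiber by the images of $\cV(-Z_1-\cdots-Z_{i-1})$. On the de Rham cohomology of the $i$th graded piece, the Gauss--Manin residue acts by $R_{Z_i}$, since the fiber is reduced. So its eigenvalues lie in $[0,1)$, and $R^1\pi_*K^0$ is the Deligne extension of $\HH$. We conclude that
$$ \pardeg F^j\HH \,\,\geq\,\, \deg R^1\pi_*K^j \,\,\geq\,\, \Phi(F^{j-1} \otimes \omega) - \Phi(F^j). $$
Since $\omega \cdot (\omega - K_\pi) = 0$, Riemann--Roch gives $\Phi(E \otimes \omega) = \Phi(E) + c_1(E) \cdot \omega$. All parabolic corrections are supported on sections and chains, where $\omega$ has degree zero. Summing over $j = 1,\ldots,w+1$, we find
$$ \sum_{j \geq 1} \pardeg F^j \HH \,\,\geq\,\, \Phi(\cV) + \Lambda \cdot \omega . $$
On the other hand, given a filtration by flat subbundles, the parabolic degree of a subbundle is at most the sum of those of its graded pieces, because saturation only raises degrees. We apply this to (\ref{zucker}) and to the weight filtrations on the cokernels. By (H3) the left side above is then at most $m\lambda(\UU_\beta) + \sum_{i=1}^k \Lambda \cdot G_i$. The first formula in (\ref{classes}) now gives (\ref{lower}).

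\smallskip
{\sl Step 3: The value of $\Phi(\cV)$.} The Chern character of $\cV$ is determined by its residues \cite[Appendix B]{EV}:
$$ c_1 = -\sum_Z \tr(R_Z) Z, \qquad {\rm ch}_2 = \frac12 \sum_Z \tr(R_Z^2) Z^2 + \! \sum_{\rm crossings} \! \tr(R_Z R_{Z'}). $$
Here $Z$ runs over all boundary curves. Since $\Phi(\mathcal{O}_S) = 0$, Riemann--Roch gives $\Phi(\cV) = {\rm ch}_2 - c_1 \cdot K_\pi/2$. The principal components have nilpotent residue, so they and their crossings contribute nothing. A section $G_i$ with monodromy $T_i$ contributes $-G_i^2\, Q(T_i)/2$, because $K_\pi \cdot G_i = -G_i^2$.

Let $T_e$ be the monodromy along the vanishing loop of a node $e$. Number its chain $Z_0,\ldots,Z_{l_e}$, including the two principal ends. The chain contributes $-\frac12 \sum_j \tr (R_{Z_{j+1}} - R_{Z_j})^2$. An eigenvalue $e^{2\pi i\sigma}$ of $T_e$ gives the residue eigenvalue $\{j\sigma\}$ along $Z_j$, where the braces denote the fractional part and $l_e\sigma \in \zz$. Among the successive differences of these numbers, $l_e\sigma$ are equal to $\sigma-1$ and the others are equal to $\sigma$. Their squares sum to $l_e\sigma(1-\sigma)$. Therefore
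\begin{equation} \label{phi}
 2\Phi(\cV) \,\,=\!\! \sum_{i \in \{0,\infty,1,\ldots,k\}} \!\! (-G_i^2)\, Q(T_i) \,-\, \sum_e l_e\, Q(T_e).
\end{equation}

\smallskip
{\sl Step 4: Regrouping.} Let $m\,\varepsilon(\beta)$ be the part of (\ref{phi}) which comes from $G_0$, $G_\infty$ and the nodes on spines. The function $\varepsilon$ is unchanged by base change, so it can be computed on one curve $B$ for all $\beta$. The monodromies in it are $e^{\pm 2\pi i\beta}$ times those of $\VV$. Hence $\varepsilon$ is continuous, and it has mean zero by the last formula in (\ref{classes}). So $\varepsilon(\beta) > -\epsilon$ on some interval.

On a principal component $Z$ off the spine, take the node leading to the spine as the point $\infty$. A node $e$ off the spine joins two principal components whose distances $\rho$ differ by $l_e$. Combining (\ref{classes}), (\ref{lower}), (\ref{phi}) and (H3), we obtain
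\begin{equation} \label{sumdefects}
 2m\,\lambda(\UU_\beta) \,\,\geq\,\, m\,\varepsilon(\beta) \,+ \sum_{Z \ {\rm principal}} \rho_Z \, \delta(\VV_Z).
\end{equation}
Here $\VV_Z$ is the semisimplification of the restriction of $\VV$ to the region of a nearby fiber that corresponds to $Z$. The twist $y^\beta$ is trivial on that region when $\rho_Z > 0$. By (H1) and Proposition \ref{defect}, every irreducible summand of every $\VV_Z$ contributes a nonnegative amount to (\ref{sumdefects}).

Take one of our cusps, with center $(x_0,y_0)$, and a point of $B$ over $x_0$ with ramification index $\nu$. The cusp gives two sections $y_+$ and $y_-$ such that $y_+/y_- - 1$ vanishes to order $3\nu/2$. These sections separate on a principal component $Z$ with $\rho_Z = 3\nu/2$. The corresponding region lies near $(x_0,y_0)$, so the reflection system gives a summand of $\VV_Z$. This summand has reflections at two finite punctures, trivial monodromy at the other finite punctures, and a rotation of order three at $\infty$. Its defect is at least
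$$ \frac14 + \frac14 - \frac49 \,=\, \frac{1}{18}. $$
The indices $\nu$ over $x_0$ add up to $m$, so this cusp contributes at least $m/12$ to (\ref{sumdefects}). By hypothesis, different cusps give different summands. Hence $2\lambda(\UU_\beta) \geq \varepsilon(\beta) + \kappa/12$.
\end{proof}

We also need generic vanishing on tori, which is due to Gabber and Loeser \cite{GL}. Let $\mathcal{P}$ be a perverse sheaf on a torus, and let $\varphi$ be the projection that forgets a coordinate $y$. For all but finitely many $\beta$ modulo $1$, the nearby cycles of $\mathcal{P} \otimes y^\beta$ at $y = 0,\infty$ have no eigenvalue $1$. Then $R\varphi_!$ and $R\varphi_*$ agree on $\mathcal{P} \otimes y^\beta$, so the result is perverse by Artin's theorem. It has the same Euler characteristic as $\mathcal{P}$. Every surjective homomorphism $\varphi$ of tori is composed of such projections and an isogeny. Hence $R\varphi_!(\mathcal{P} \otimes \LL)$ is perverse for a suitable rank one system $\LL$ of finite order. In particular, perverse sheaves on tori have nonnegative Euler characteristic.

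\begin{proof}[Proof of Theorem \ref{cusps}]
Consider $\kappa \geq 1$ Whitney cusps. Choose monomial coordinates $x,y$ on $(\cc^*)^2$ such that none of their discriminant germs is tangent to a line $x = {\rm const}$. Choose $\LL$ of finite order such that $\mathcal{M} = R\varphi_!(\IC_X \otimes \LL)$ is perverse. Let $\VV$ be the semisimplification of the generic local system of $\mathcal{M}$. Then $\IC(\VV)$ is a sum of composition factors of $\mathcal{M}$, so its Euler characteristic is at most $\chi(X)$.

Take a resolution of $X$, and then a finite \'etale cover on which $\LL$ is trivial. Let $\psi$ be the resulting map to $(\cc^*)^2$. By the decomposition theorem \cite{BBD}, the generic local system of $\mathcal{M}$ is a summand of $R^{d-2}\psi_!\cc$. So (H1) makes $\VV$ a variation with indices in $[0,d-2]$.

Suppose that some of our Whitney cusps map to a given point. Let $U \subset X_{reg}$ be a disjoint union of Milnor neighborhoods of them. Near that point, the natural map $R(\varphi|_U)_!\cc[d] \to R(\varphi|_U)_*\cc[d]$ factors through $\mathcal{M}$. Off the discriminant, and in degree $-2$, this map is the direct sum of the intersection forms on the Milnor fibers. For even $d>2$ each form is that of the root lattice $A_2$, up to sign. It is nondegenerate, and the monodromy is the reflection representation. For $d=2$ each fiber consists of three points, and we get the permutation representation of $S_3$. In both cases $\VV$ has a separate local composition factor equal to the reflection system for each cusp. This is all that the last step in the proof of Proposition \ref{slope} uses, so its conclusion holds for $\VV$.

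For all but finitely many $\beta$, the complex $Rx_!(\IC(\VV) \otimes y^\beta)$ is a perverse sheaf on $\cc^*$ with generic local system $\UU_\beta$. Its Euler characteristic is the total dimension of its vanishing cycles. Hence the monodromies of $\UU_\beta$ satisfy $\sum_{x \in \cc^*} \rank(T_x - 1) \leq \chi(X)$. Propositions \ref{slope} and \ref{arakelov}, with $e = d-1$, give
$$ \frac{\kappa}{12} - \epsilon \,\,<\,\, 2\lambda(\UU_\beta) \,\,\leq\,\, \frac{d^2}{4}\, \chi(X) $$
for suitable $\beta$. Letting $\epsilon \to 0$ completes the proof.
\end{proof}

\section{The Algorithm}

We now turn the sketch in the Introduction into a procedure which knows when to stop.

\begin{alg} \label{solve} (Computing all critical points from one) \rm \hfill \break
{\sl Input:} A straight-line program for $f_0,\ldots,f_n$ and a data vector $u$. \\
{\sl Output:} The polynomials $q,r_0,\ldots,r_n$ of Theorem \ref{main}.
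\smallskip \\
{\sl Step 1:} Pick a random parameter vector $\theta^0$. Compute the rank $d$ of the matrix $J = (\partial \log f_i/\partial \theta_j)$ at $\theta^0$. Keep $d$ parameters whose columns are independent, and freeze the others. Pick a random vector $a$ with $a^T J(\theta^0) = 0$ and a random vector $c$. If the Hessian of $\sum a_i \log f_i$ is singular at $\theta^0$, then report $D=0$, output $q=1$ and stop. \\
{\sl Step 2:} For $E = 1,2,\ldots$ do the following. Use Newton's method to compute, modulo $t^{2(E+1)^2}$, the power series $\theta(t)$ with $\theta(0) = \theta^0$ and
$$ (a + t(u-a))^T J(\theta(t)) \,=\, 0. $$
Set $p(t) = f(\theta(t))$ and $z(t) = c \cdot p(t)$. Find all linear relations, to this precision, among the series $t^i z(t)^j$ with $0 \leq i,j \leq E$. Leave the loop as soon as there is a nonzero relation. \\
{\sl Step 3:} Let $P(t,z)$ be the greatest common divisor of these relations. For each $i$, solve a linear system for the polynomial $R_i(t,z)$ with $\deg_t R_i \leq E$ and $\deg_z R_i < \deg_z P$ such that $R_i = p_i \cdot \partial_z P$ holds to the same precision. \\
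{\sl Step 4:} Set $t=1$ and let $g = \gcd(P,\partial_z P)$. Output the monic multiple $q$ of $P/g$, and $\,r_i = (R_i/g) \cdot (\partial_z P/g)^{-1} \bmod q$.
\end{alg}

\begin{proof}[Proof of correctness]
We first treat all random choices as indeterminates. Then the {\em start} $(f(\theta^0),a)$ is a generic point of $\cI$, and the $d$ remaining parameters are local coordinates on $X$. The Hessian is singular exactly when $D=0$. In that case the nonempty fibers of $\cI \to \cc^{n+1}$ have no isolated points. There is no strict local maximum either, since it would persist for all nearby real data. So assume $D \geq 1$.

A start $(p,a)$ determines the irreducible curve $C(p,a)$ through $(p,0)$ in
$$ \{\, (p',t) \,:\, (p',\, a + t(u-a)) \in \cI \,\}. $$
The series $p(t)$ is a branch of this curve.

{\sl The relations found are exact.} All relations sought in Steps 2 and 3 are among the $M = 2(E+1)^2$ functions $t^iz^j$ and $t^iz^jp_k$, for one $k$ at a time. Consider the matrix of their first $M$ Taylor coefficients. Its rank is largest at a generic start. Moving the start along $C(p,a)$ to a point over $t_0 \neq 1$ leaves the curve unchanged and replaces $t$ by $(t-t_0)/(1-t_0)$. This preserves the span of our functions. At a general point of the curve, the Wronskian criterion shows that the rank equals the dimension of that span. So the same is true at the generic start, and every relation modulo $t^M$ is exact. In particular, $P$ is the irreducible polynomial satisfied by $t$ and $z$.

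{\sl The loop is short.} Substitute our line into the polynomial of Proposition \ref{poles}(a) for the tuple $p$. The result is nonzero, because $N_p(a) \neq 0$. Hence Step 2 ends with $E \leq \max(D,\pol(p))$, and the proof of Theorem \ref{degree} gives
\begin{equation} \label{stop}
 E \,\,\leq\,\, 3n(n+1)(d+2)^2 \chi^2 .
\end{equation}

{\sl The output consists of the limits at $t=1$.} Since $c$ is generic, $t$ and $z$ generate the function field of the curve, and at each place the pole order of $z$ is the largest pole order of any $p_i$. Let $p^{(j)}(t)$ and $z^{(j)}(t)$ be the conjugate branches. By Lagrange interpolation, the unique solution of $R_i = p_i\, \partial_zP$ with $\deg_z R_i < \deg_z P$ satisfies
$$ \frac{R_i(t,z)}{P(t,z)} \,\,=\,\, \sum_j \frac{p_i^{(j)}(t)}{z - z^{(j)}(t)} . $$
For general $z$, the right side stays bounded near any given $t \in \pp^1$. So $R_i$ is a polynomial with $\deg_t R_i \leq \deg_t P$, and Step 3 finds it. As $t \to 1$, each unbounded branch contributes a constant. Each bounded branch contributes a simple pole, and $z$ separates the distinct limit points. Comparing residues with those of $\partial_z P/P$, we see that Step 4 outputs the set of finite limits of the $p^{(j)}(t)$. There are at most $D$ of them. Those in $X_{reg}$ are critical for $u$, since $\cI$ is closed in $X_{reg} \times \cc^{n+1}$.

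{\sl No point is missed.} This needs an argument, because for special $u$ the preimage of our line can be reducible. Let $p^* \in X_{reg}$ be an isolated critical point or a strict local maximum. For every real $a$ there are critical points for $a + t(u-a)$ which tend to $p^*$ as $t \to 1$. In the first case this holds because $\cI \to \cc^{n+1}$ is open at an isolated point of a fiber. In the second case the local maximum persists. Hence, for general real $a$, there is some start $(p,a)$ whose curve has $p^*$ as a limit. The curves $C(p,a)$ form an algebraic family over a dense open subset of $\cI$, so the starts there with this property form a constructible set. That set dominates $\cc^{n+1}$, and $\cI$ is irreducible of dimension $n+1$. So it contains the generic start.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first and second derivatives of the $f_i$ have straight-line programs of size $s^{O(1)}$. Power series arithmetic, linear algebra and greatest common divisors cost $(s+E)^{O(1)}$ field operations and zero tests. By (\ref{stop}), the run with indeterminate choices takes $(s+\chi)^{O(1)}$ steps. For part (a) we treat $u$ as one more random choice. The preimage of the line is then irreducible by Bertini's Theorem, so $D = \deg_z P$.

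Now substitute integers for the indeterminates. If no nonzero quantity that is tested or inverted becomes zero, then the run follows the same path and produces the specialized output. The two properties required in (b), that a given $p^*$ is listed and that all listed points lie over $u$ in the closure of $\cI$, are expressed by identities in the indeterminates. So they survive specialization.

The quantities met in the first $N$ steps have numerators and denominators of degree at most $2^N$. We run the algorithm for at most $N$ steps with random integers of $3N+12$ bits, for $N = 1,2,4,\ldots$, until it finishes. By the Schwartz--Zippel lemma, the probability that any of these runs leaves the generic path is less than $1/200$.

For the bit counts, we store each rational number as the straight-line program that produced it. Such a number can be tested for zero, with exponentially small error, by evaluation modulo random primes of polynomial length. This proves (a). To write out a coefficient in (b), we evaluate it modulo random primes of doubling length, apply rational reconstruction, and confirm the candidate by a zero test. This takes time polynomial in $s$, $\chi$ and the length of that coefficient.
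\end{proof}

\section{Matrix Models and Phylogenetic Models}

We finish by comparing $\chi$ with $D$ for models considered in \cite{HKS}.

\begin{ex}
The variety $X$ is smooth for linear models, for toric models and for Grassmannians. It remains smooth when the coordinates are rescaled, although the ML degree can change greatly \cite[\S 5]{HKS}. Thus the running time of Algorithm \ref{solve} is polynomial in $s$ and the ML degree of the given scaling, however far this falls below the generic one. For a toric model the cost does not involve the volume of the polytope. \qed
\end{ex}

\begin{ex}
Mixtures of $r$ independence models for two random variables form the variety of matrices of rank at most $r$. This variety is singular in general. However, it is an open subset of a Schubert variety in a Grassmannian, so its intersection complex has an irreducible characteristic cycle \cite{BFL}. All $m_S$ in (\ref{chi}) vanish. Hence $\chi = D$ for every format, rank and scaling. \qed
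\end{ex}

\begin{ex}
If $X$ has only quotient singularities, then $m_S$ is the rank of the reduced homology of the complex link of $S$. The gambler's model is a cubic threefold with transversal $A_1$ singularities along the binomial curve, which has ML degree one. So $\chi = 12+1 = 13$.

The Jukes--Cantor DNA model on three leaves has $D = 23$ by \cite[\S 6]{HKS}. In Fourier coordinates it is the threefold $w^2 = xyz$. It has transversal $A_1$ singularities along three lines, each of ML degree one. These lines meet at the uniform distribution. A generic hyperplane section through that point has a $D_4$ singularity, and a nearby section has three nodes, so the point has multiplicity $4-3 = 1$. Hence $\chi = 23+3+1 = 27$. \qed
\end{ex}

In Theorem \ref{sens} one cannot replace $\chi$ by $D$. Choose nonzero integers $e_1,\ldots,e_N$ with $\sum e_j = \sum j e_j = 0$. The curve in $(\cc^*)^2$ with coordinates $\prod_j (t-j)^{e_j}$ and $\prod_j (t-j)^{-je_j}$ has $D=1$, because its critical point for the data $(t,1)$ is the point with parameter $t$. But it has $\pol(H) = N$. This does not settle the algorithmic question, since the size of the parametrization also grows with $N$.

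\begin{pr}
Does Theorem \ref{main} hold for all singular models with $D$ in place of $\chi$?
\end{pr}

\end{document}
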